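\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\1{\mathbf{1}}
\def\inproba{\stackrel{p}{\longrightarrow}}
\def\inlaw{\stackrel{d}{\longrightarrow}}
\newcommand{\lo}{\underline{X}}
\newcommand{\up}{\overline{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{An elementary proof of the null limit of a rank test\\
for change-points in doubly censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem that calibrates the \emph{DTopRank}
change-point test of Lung-Yut-Fong, L\'evy-Leduc and Capp\'e: under the null
hypothesis, the test statistic converges in distribution to the largest
absolute value of a Brownian bridge. The assumptions are those of the original
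theorem. Earlier arguments rest on a functional central limit theorem. The
present one needs only the one-dimensional central limit theorem for bounded
i.i.d.\ variables and Kolmogorov's inequality. It consists in examining the
statistic on a single grid of split points, where the nonlinear part is removed
by a union bound and the linear part has nearly Gaussian increments.
\end{abstract}

\section{Introduction}

A flooding attack on a computer network shows up as a sudden change in the
number of packets sent to its target. Monitors that handle a large volume of
traffic cannot keep every count, so that many counts are known only through a
lower and an upper bound. The \emph{DTopRank} algorithm of \citet{llc} looks
for changes in such data with a rank test, which extends that of
\citet{gombay} and is built on pairwise scores in the manner of \citet{gehan}.
Its $p$-values come from Theorem~1 of \citet{llc}, which identifies the limit
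of the test statistic when there is no change.

Two approaches to results of this kind are available. The first one uses
exchangeability, and is the one followed by \citet{llc}. With the help of the
Glivenko--Cantelli theorem, they check the hypotheses of the functional central
limit theorem for exchangeable variables \citep[Theorem~24.2]{billingsley}.
This verification is brief, because the difficulty lies in the quoted theorem.
Its proof requires tightness in $D[0,1]$ and the identification of a limit
process for sums sampled without replacement.

The second approach, due to \citet{ch}, applies the decomposition of
\citet{hoeffding} to a process of two-sample $U$-statistics. An invariance
principle is quoted for the linear part, and a maximal inequality for dependent
variables controls the remainder. For the latter task, \citet[Lemma~1]{csw}
split the remainder into pieces to which martingale inequalities apply, while
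\citet[Proposition~5.1]{dfgw} use moment bounds on its increments. These two
papers reach well beyond bounded kernels and independent data, to heavy tails
and to weak dependence respectively. Their arguments, however, retain both
ingredients when specialized to the bounded i.i.d.\ case.

The contribution of this note is a proof of the full theorem of \citet{llc}
which uses no functional limit theorem, no tightness criterion and no maximal
inequality for dependent variables. Its tools are classical. The use of
Hoeffding's decomposition is that of \citet{ch}. Replacing a maximum by a
maximum over a grid goes back to \citet{ek}. Coupling block sums with normal
variables through their quantiles is a known route to invariance principles,
see \citet{cr} and \citet{major}, and the mean-square convergence of this
coupling is a standard fact, see \citet{mallows} and \citet{bf}. The saving
comes from passing to the grid \emph{before} decomposing the statistic: the
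grid needed for the coupling then disposes of the remainder as well.

Section~\ref{sec:description} recalls the test, states the theorem and explains
the choice of the grid. Section~\ref{sec:conclusion} concludes, and the
complete proof is in the appendix.

\section{Description of the method}\label{sec:description}

\subsection{The change-point detection test}

The observation at time $t\in\{1,\dots,P\}$ is a pair
$X_t=(\lo(t),\up(t))$, to be thought of as a lower and an upper bound on a
count. Two observations are compared through the score
\[
h(s,t)=\1\bigl(\lo(s)>\up(t)\bigr)-\1\bigl(\up(s)<\lo(t)\bigr)\;,
\]
which satisfies $|h(s,t)|\leq 1$ and $h(t,s)=-h(s,t)$. Put
\[
U_s=\sum_{t=1}^P h(s,t)\;,\qquad
Y_s=\frac{U_s}{\sqrt{\sum_{t=1}^P U_t^2}}\;,\qquad
W_P=\max_{1\leq k\leq P}\Bigl|\sum_{s=1}^k Y_s\Bigr|\;,
\]
with $Y_s=0$ if all the $U_t$ vanish. Large values of $W_P$ lead to rejecting
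the hypothesis that the $X_t$ are i.i.d.

\begin{theorem}[\citealp{llc}]\label{theo:null}
Let $X_t=(\lo(t),\up(t))$, $t\geq1$, be independent copies of a random vector
$(\lo,\up)$ of $\mathbb{R}^2$. Write $F(x^-)=\PP(\up<x)$ and
$G(x)=\PP(\lo\leq x)$, and assume that
\begin{equation}\label{eq:cond}
\PP\bigl(F(\lo^-)+G(\up)=1\bigr)<1\;.
\end{equation}
Then, with $B$ a standard Brownian bridge,
\[
W_P=\sup_{0\leq u\leq1}\Bigl|\sum_{s=1}^{\lfloor Pu\rfloor}Y_s\Bigr|
\inlaw B^\star:=\sup_{0\leq u\leq1}|B(u)|\qquad\text{as }P\to\infty\;.
\]
\end{theorem}

\begin{remark}
Ties, atoms and any dependence between $\lo$ and $\up$ are allowed.
Condition~(\ref{eq:cond}) says precisely that $\PE[h(1,2)\mid X_1]$ is not
almost surely zero, and it is used in this form only.
\end{remark}

\begin{remark}\label{rem:tools}
Apart from routine facts (Chebyshev's inequality, the lemmas of Fatou and
Slutsky) and the definition of Brownian motion, the proof calls on two results.
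\begin{enumerate}
\item[(i)] \emph{The central limit theorem.} If $\zeta_1,\zeta_2,\dots$ are
i.i.d., bounded and centered, with variance $1$, then
$\PP(\zeta_1+\dots+\zeta_m\leq x\sqrt m)\to\Phi(x)$ for all real $x$, where
$\Phi$ is the standard normal c.d.f.
\item[(ii)] \emph{Kolmogorov's inequality.} If $\zeta_1,\dots,\zeta_q$ are
i.i.d.\ and centered, with finite variance, then
$\PP(\max_{j\leq q}|\zeta_1+\dots+\zeta_j|\geq a)\leq q\,\PE[\zeta_1^2]/a^2$
for all $a>0$.
\end{enumerate}
\end{remark}

The asymptotic $p$-value of an observed value $b>0$ of $W_P$ is therefore the
Kolmogorov tail $\PP(B^\star>b)=2\sum_{j\geq1}(-1)^{j-1}e^{-2j^2b^2}$
\citep[p.~85]{billingsley}.

\subsection{The choice of the grid}

The sums $U_1+\dots+U_k$ are of order $P^{3/2}$, and they change by at most $P$
when $k$ moves by one. Nothing is lost, then, by keeping only every $m$-th
value of $k$, as long as $m=o(\sqrt P)$.

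Letting $m$ tend to infinity has two benefits. First, the nonlinear part of
each sum has a second moment of order at most $P^2$. Adding these moments over
all $k$ gives $O(P^3)$, which just fails to be negligible, whereas adding them
over the grid gives $O(P^3/m)$. Second, the linear part moves from one grid
point to the next by sums of $m$ i.i.d.\ terms, to which the ordinary central
limit theorem applies. We take $m=\lfloor P^{1/3}\rfloor$.

\section{Conclusion}\label{sec:conclusion}

The null limit of the \emph{DTopRank} statistic follows from the
one-dimensional central limit theorem by second-moment estimates. The order
structure of the data serves only to compute $\PE[h(1,2)\mid X_1]$. Hence the
same proof covers i.i.d.\ observations in any measurable space, compared
through any bounded measurable antisymmetric kernel for which this conditional
expectation is not almost surely zero.

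\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{theo:null}}

Let $g_s=F(\lo(s)^-)+G(\up(s))-1$. These variables are i.i.d., with
$|g_s|\leq1$. For $s\neq t$, independence and antisymmetry give
\begin{equation}\label{eq:proj}
\PE[h(s,t)\mid X_s]=g_s\;,\qquad \PE[h(s,t)\mid X_t]=-g_t\;.
\end{equation}
Taking expectations shows that $\PE[g_1]=0$, and $\sigma^2:=\PE[g_1^2]$ is
positive by~(\ref{eq:cond}). In $U_1+\dots+U_k$ the terms $h(s,t)$ with
$s,t\leq k$ cancel. Thus, whenever $\hat\sigma>0$,
\begin{equation}\label{eq:W}
W_P=\frac{\max_{0\leq k\leq P}|T_k|}{\hat\sigma P^{3/2}}\;,\quad\text{where}\quad
T_k=\sum_{s\leq k<t\leq P}h(s,t)\;,\quad
\hat\sigma^2=\frac1{P^3}\sum_{s=1}^PU_s^2\;.
\end{equation}

\paragraph{1. Normalization:}
Given $X_s$, the $P-1$ variables $h(s,t)-g_s$, $t\neq s$, are independent and
centered, with variance at most $1$. As $h(s,s)=0$, it follows that
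$\PE[(U_s-Pg_s)^2]\leq P-1+\sigma^2\leq P$. Put
$\tilde\sigma^2=P^{-1}\sum_{s\leq P}g_s^2$. The triangle inequality in
$\mathbb{R}^P$ yields
\[
\PE[(\hat\sigma-\tilde\sigma)^2]\leq\frac1{P^3}\sum_{s=1}^P\PE[(U_s-Pg_s)^2]
\leq\frac1P\;.
\]
Since $\tilde\sigma^2$ has mean $\sigma^2$ and variance at most $1/P$, we get
$\hat\sigma\inproba\sigma$. In particular, $\PP(\hat\sigma>0)\to1$.

\paragraph{2. Restriction to the grid:}
Let $m=\lfloor P^{1/3}\rfloor$, $q=\lfloor P/m\rfloor$ and $N=qm$, so that
$m\to\infty$, $q\to\infty$ and $N/P\to1$. For $0\leq j\leq q$, put
$A_j=\sum_{s\leq jm<t\leq N}h(s,t)$. If $j=\lfloor k/m\rfloor$, a pair $(s,t)$
that occurs in only one of the sums $T_k$ and $A_j$ has an index in
$(jm,k]\cup(N,P]$. There are fewer than $2m$ such indices, each belonging to
fewer than $P$ pairs. Hence
\begin{equation}\label{eq:grid}
\Bigl|\max_{0\leq k\leq P}|T_k|-\max_{0\leq j\leq q}|A_j|\Bigr|
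\leq 2mP=o(N^{3/2})\;.
\end{equation}

\paragraph{3. Linearization:}
Write $h(s,t)=g_s-g_t+r(s,t)$. Summing over $s\leq jm<t\leq N$ gives
\begin{equation}\label{eq:lin}
A_j=N\Bigl(\sum_{s\leq jm}g_s-\frac jq\sum_{s\leq N}g_s\Bigr)+R_j\;,\qquad
R_j=\sum_{s\leq jm<t\leq N}r(s,t)\;.
\end{equation}
By~(\ref{eq:proj}), $r(s,t)$ has mean zero given $X_s$, and also given $X_t$.
Distinct terms of $R_j$ are therefore orthogonal: the first involves an
observation absent from the second, and integrating over that observation gives
zero. Since $|r(s,t)|\leq3$,
\begin{equation}\label{eq:rem}
\PE\Bigl[\max_{0\leq j\leq q}R_j^2\Bigr]\leq\sum_{j=1}^q\PE[R_j^2]
\leq 9qN^2=\frac{9N^3}{m}=o(N^3)\;.
\end{equation}
Introduce the standardized block sums $\xi=(\xi_1,\dots,\xi_q)$ and a seminorm
$\Lambda_q$ on $\mathbb{R}^q$:
\[
\xi_i=\frac1{\sigma\sqrt m}\sum_{(i-1)m<s\leq im}g_s\;,\qquad
\Lambda_q(x)=\frac1{\sqrt q}\max_{0\leq j\leq q}
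\Bigl|\sum_{i\leq j}x_i-\frac jq\sum_{i\leq q}x_i\Bigr|\;.
\]
By~(\ref{eq:lin}), $\max_j|A_j-R_j|=\sigma N^{3/2}\Lambda_q(\xi)$. So
(\ref{eq:grid}) and~(\ref{eq:rem}) give
\[
\frac{\max_k|T_k|}{\sigma N^{3/2}}-\Lambda_q(\xi)\inproba0\;.
\]
In view of~(\ref{eq:W}), Step~1 and Slutsky's lemma, it remains to prove that
$\Lambda_q(\xi)\inlaw B^\star$.

\paragraph{4. Replacement of the block sums by normal variables:}
Let $Q_m(v)=\inf\{x:\PP(\xi_1\leq x)\geq v\}$ and $Q(v)=\Phi^{-1}(v)$ for
$0<v<1$. If $x<Q(v)<y$, the central limit theorem gives
$\PP(\xi_1\leq x)<v<\PP(\xi_1\leq y)$ for large $m$, and then
$x\leq Q_m(v)\leq y$. Thus $Q_m\to Q$ pointwise. Moreover
$\int_0^1Q_m^2=\int_0^1Q^2=1$, and $\liminf\int_0^1(Q_m+Q)^2\geq4$ by Fatou's
lemma. Consequently,
\[
\delta_m:=\int_0^1(Q_m-Q)^2=4-\int_0^1(Q_m+Q)^2\longrightarrow0\;.
\]
Take $V_1,\dots,V_q$ independent and uniform on $(0,1)$, and set
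$\xi_i'=Q_m(V_i)$ and $\eta_i=Q(V_i)$. Then $\xi'$ has the law of $\xi$, the
$\eta_i$ are independent standard normal variables, and the differences
$\xi'_i-\eta_i$ are i.i.d.\ and centered, with variance $\delta_m$. Since
\[
|\Lambda_q(\xi')-\Lambda_q(\eta)|\leq\Lambda_q(\xi'-\eta)
\leq\frac2{\sqrt q}\max_{j\leq q}\Bigl|\sum_{i\leq j}(\xi_i'-\eta_i)\Bigr|\;,
\]
Kolmogorov's inequality shows that, for every $\varepsilon>0$,
\begin{equation}\label{eq:coupling}
\PP\bigl(|\Lambda_q(\xi')-\Lambda_q(\eta)|\geq\varepsilon\bigr)
\leq\frac{4\delta_m}{\varepsilon^2}\longrightarrow0\;.
\end{equation}
Finally, write $B(u)=w(u)-uw(1)$, with $w$ a standard Brownian motion. The
vector $\eta/\sqrt q$ has the law of $(w(i/q)-w((i-1)/q))_{1\leq i\leq q}$, so
$\Lambda_q(\eta)$ has the law of $\max_{0\leq j\leq q}|B(j/q)|$. This maximum
tends to $B^\star$ almost surely, because $B$ has continuous paths.
By~(\ref{eq:coupling}), $\Lambda_q(\xi')\inlaw B^\star$, and the same holds for
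$\Lambda_q(\xi)$. \hfill$\square$

{\small
\begin{thebibliography}{99}

\bibitem[Bickel and Freedman(1981)]{bf}
Bickel, P.~J. and Freedman, D.~A. (1981).
Some asymptotic theory for the bootstrap.
\emph{Ann. Statist.}, 9:1196--1217.

\bibitem[Billingsley(1968)]{billingsley}
Billingsley, P. (1968).
\emph{Convergence of Probability Measures}. Wiley, New York.

\bibitem[Cs\"org\H{o} and Horv\'ath(1988)]{ch}
Cs\"org\H{o}, M. and Horv\'ath, L. (1988).
Invariance principles for changepoint problems.
\emph{J. Multivariate Anal.}, 27:151--168.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1975)]{cr}
Cs\"org\H{o}, M. and R\'ev\'esz, P. (1975).
A new method to prove Strassen type laws of invariance principle.~I.
\emph{Z. Wahrsch. Verw. Gebiete}, 31:255--259.

\bibitem[Cs\"org\H{o} et~al.(2007)]{csw}
Cs\"org\H{o}, M., Szyszkowicz, B., and Wang, Q. (2007).
Asymptotics of Studentized $U$-type processes for changepoint problems.
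arXiv:0711.1385.

\bibitem[Dehling et~al.(2013)]{dfgw}
Dehling, H., Fried, R., Garc\'ia, I., and Wendler, M. (2013).
Change-point detection under dependence based on two-sample $U$-statistics.
arXiv:1304.2479.

\bibitem[Erd\H{o}s and Kac(1946)]{ek}
Erd\H{o}s, P. and Kac, M. (1946).
On certain limit theorems of the theory of probability.
\emph{Bull. Amer. Math. Soc.}, 52:292--302.

\bibitem[Gehan(1965)]{gehan}
Gehan, E.~A. (1965).
A generalized two-sample Wilcoxon test for doubly censored data.
\emph{Biometrika}, 52:650--653.

\bibitem[Gombay and Liu(2000)]{gombay}
Gombay, E. and Liu, S. (2000).
A nonparametric test for change in randomly censored data.
\emph{Canad. J. Statist.}, 28:113--121.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325.

\bibitem[Lung-Yut-Fong et~al.(2012)]{llc}
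Lung-Yut-Fong, A., L\'evy-Leduc, C., and Capp\'e, O. (2012).
Distributed detection/localization of change-points in high-dimensional network
traffic data. \emph{Stat. Comput.}, 22:485--496. arXiv:0909.5524.

\bibitem[Major(1978)]{major}
Major, P. (1978).
On the invariance principle for sums of independent identically distributed
random variables. \emph{J. Multivariate Anal.}, 8:487--517.

\bibitem[Mallows(1972)]{mallows}
Mallows, C.~L. (1972).
A note on asymptotic joint normality.
\emph{Ann. Math. Statist.}, 43:508--515.

\end{thebibliography}
}

\end{document}
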